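\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Gumbel Max-Min and Min-Max yield Poisson-process limit-laws:\\ a short proof for matrices with IID entries}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
``One swallow does not make a summer'', we are told. Can one chain, the strongest of a large collection, reveal the statistics of its rivals? Eliazar, Metzler and Reuveni studied random matrices with independent and identically distributed entries and geometrically coupled dimensions. They obtained Poisson-process limit-laws for the rows' minima and the columns' maxima, and deduced Gumbel limit-laws for the Max-Min and the Min-Max. We give a short proof of all four limit-laws that runs in the opposite direction. The Gumbel law is a classical two-line calculation. The Poisson law then follows by cutting the limiting process into lanes, one per chain, and reading an exact copy of the rows' minima off the lanes' leading points. The proof uses no characteristic functional, no convergence criterion for point processes, and no representation of order statistics. Of the entries' distribution function it asks only that, at one reference point, it lie strictly between zero and one and have a finite positive derivative.
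\end{abstract}

\maketitle

\section{\label{S1}Introduction}

\emph{Extreme Value Theory} describes the top of a large sample of independent and identically distributed (IID) random variables at two resolutions. At the coarse resolution one observes the maximum alone, and meets the Weibull, Fr\'echet and Gumbel laws \cite{FT,Gne}. At the fine resolution one observes all the leading values together, and meets \emph{Poisson processes} \cite{Pic,Res75,Res87}.

Both resolutions also apply to a \emph{random matrix}. Its \emph{Max-Min} is the largest of its rows' minima, and its \emph{Min-Max} is the smallest of its columns' maxima. In reliability engineering these are the lifetimes of series-parallel and parallel-series systems. Chernoff and Teicher classified their possible limit-laws for IID entries \cite{CT}. Kolowrocki \cite{Kol}, and Reis and Castro \cite{RC}, developed the subject for reliability models.

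Eliazar, Metzler and Reuveni found that a \emph{geometric coupling} of the matrix dimensions leads to Gumbel statistics without any tail condition on the entries \cite{EMR,EMR2}. Their main result consists of propositions 1--4 of \cite{EMR}: two Poisson-process limit-laws, derived via densities and characteristic functionals, and two Gumbel limit-laws, derived from the Poisson ones.

This paper gives a simpler proof of that result, for IID entries and under the same couplings. The only assumption on the entries is that, at a reference time, their distribution function lies strictly between zero and one and has a finite positive derivative.

The Gumbel laws follow in two lines from the explicit distribution functions, which are recorded in \cite{EMR2}. That calculation is classical, and we do not improve on it. The substance lies in the Poisson laws. For these, the standard methods use either a general convergence criterion for point processes \cite{Res87,LLR}, or a representation of the joint law of order statistics \cite{Ren,Bre}. We use neither. We spread the limiting Poisson process over a strip, and cut the strip into as many \emph{lanes} as the matrix has rows. One monotone map turns the lanes' leading points into an exact copy of the scaled rows' minima, and the Gumbel law says that this map tends to the identity. When the lanes are thin enough, each of the first $k$ points of the process leads a lane of its own, and the Poisson law follows.

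The ingredients have a history. The planar Poisson picture of extremes is due to Pickands \cite{Pic}. Embedding sample maxima in an extremal process goes back to Resnick and Rubinovitch \cite{RR}, and underlies the strong approximations of Deheuvels \cite{Deh} and of Fahrner and Stadtm\"uller \cite{FS}. The lanes are a version of that embedding. The monotone map is the usual quantile coupling, which Barbe used for an elementary treatment of the maximum \cite{Bar}. That a limit-law for IID maxima entails a Poisson limit-law is itself known \cite{Res75,Res87}. Our contribution is the proof: with the limiting process held fixed and the lanes refined, the embedding gives the whole result with no estimate.

Sections \ref{S2}--\ref{S4} state the four limit-laws, numbered as in \cite{EMR}. Section \ref{S5} notes two consequences, section \ref{S6} compares the proof with the earlier methods, and section \ref{S7} concludes. The complete proof is in the Appendix.

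\section{\label{S2}Bedrock}

We keep the notation of \cite{EMR}. Let $\mathbf{T}=(T_{i,j})$ be a $c\times l$ matrix of IID copies of a real random variable $T$. Think of row $i$ as a \emph{chain} with $l$ \emph{links}, and of $T_{i,j}$ as the time at which its $j^{\text{th}}$ link breaks. Write $F(t)=\Pr(T\leq t)$ and $\bar{F}(t)=1-F(t)$.

Throughout the paper $t_{\ast}$ is a fixed \emph{reference time} at which $F$ is differentiable, with
\begin{equation}
0<F(t_{\ast})<1\qquad\text{and}\qquad 0<f(t_{\ast}):=F^{\prime}(t_{\ast})<\infty\ .  \label{hyp}
\end{equation}
These are the two requirements of \cite{EMR}. There $T$ is also assumed to have a density $f=F^{\prime}$, which we shall not need.

Chain $i$ breaks at time $\wedge_{i}$, and we scale this time about $t_{\ast}$:
\begin{equation}
\wedge_{i}=\min\{T_{i,1},\cdots,T_{i,l}\}\ ,\qquad\tilde{\wedge}_{i}=l\cdot(\wedge_{i}-t_{\ast})\ .
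\end{equation}
The dimensions grow along any sequence of pairs $(c,l)$ that obeys the \emph{geometric coupling}
\begin{equation}
c\rightarrow\infty\ ,\qquad l\rightarrow\infty\ ,\qquad c\cdot\bar{F}(t_{\ast})^{l}\rightarrow1\ .  \label{rows}
\end{equation}

Two standard terms are needed. A \emph{Poisson process} with intensity $\lambda$ is a random collection of points whose counts in disjoint Borel sets are independent, the count in $B$ being Poisson with mean $\int_{B}\lambda$. An \emph{ensemble} is a locally finite collection of real points, counted with multiplicity. Ensembles carry the vague topology: they converge when the sums $\sum\phi(x)$ over their points converge for every continuous $\phi$ of compact support. Convergence in law means convergence of the expectations of all bounded continuous functions of the ensemble.

\begin{proposition}
\label{P1}Assume Eqs. (\ref{hyp}) and (\ref{rows}), and set $\bar{\epsilon}=f(t_{\ast})/\bar{F}(t_{\ast})$. Then $\{\tilde{\wedge}_{1},\cdots,\tilde{\wedge}_{c}\}$ converges in law to the Poisson process $\mathcal{P}$ on the real line with intensity $\bar{\epsilon}\exp(-\bar{\epsilon}x)$. Moreover, copies of the ensembles can be built on one probability space with $\mathcal{P}$ so that, almost surely, for every $k$ their $k^{\text{th}}$ largest point tends to that of $\mathcal{P}$.
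\end{proposition}

The first assertion is that of \cite{EMR}. The second is the form in which the Appendix proves it.

\section{\label{S3}Max-Min}

The last chain breaks at the Max-Min time. This time and its scaled version are
\begin{equation}
\wedge_{\max}=\max\{\wedge_{1},\cdots,\wedge_{c}\}\ ,\qquad\tilde{\wedge}_{\max}=l\cdot(\wedge_{\max}-t_{\ast})\ .
\end{equation}
Let $\mathcal{G}$ be a standard \emph{Gumbel} variable: $\Pr(\mathcal{G}\leq x)=\exp[-\exp(-x)]$ for real $x$.

\begin{proposition}
\label{P2}Assume Eqs. (\ref{hyp}) and (\ref{rows}), and set $\bar{\eta}=\bar{F}(t_{\ast})/f(t_{\ast})$. Then $\tilde{\wedge}_{\max}$ converges in law to $\bar{\eta}\cdot\mathcal{G}$.
\end{proposition}

The Appendix proves proposition \ref{P2} directly, and obtains proposition \ref{P1} from it.

\section{\label{S4}Min-Max}

Now read column $j$ as a data item kept in $c$ copies, and $T_{i,j}$ as the time at which copy $i$ is destroyed. The item disappears at time $\vee_{j}$, and the data set ceases to be complete at the Min-Max time $\vee_{\min}$:
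\begin{equation}
\vee_{j}=\max\{T_{1,j},\cdots,T_{c,j}\}\ ,\qquad\vee_{\min}=\min\{\vee_{1},\cdots,\vee_{l}\}\ .
\end{equation}
The scaled times are $\tilde{\vee}_{j}=c\cdot(\vee_{j}-t_{\ast})$ and $\tilde{\vee}_{\min}=c\cdot(\vee_{\min}-t_{\ast})$, and the coupling is
\begin{equation}
l\rightarrow\infty\ ,\qquad c\rightarrow\infty\ ,\qquad l\cdot F(t_{\ast})^{c}\rightarrow1\ .  \label{cols}
\end{equation}

\begin{proposition}
\label{P3}Assume Eqs. (\ref{hyp}) and (\ref{cols}), and set $\epsilon=f(t_{\ast})/F(t_{\ast})$. Then $\{\tilde{\vee}_{1},\cdots,\tilde{\vee}_{l}\}$ converges in law to the Poisson process on the real line with intensity $\epsilon\exp(\epsilon x)$.
\end{proposition}

\begin{proposition}
\label{P4}Assume Eqs. (\ref{hyp}) and (\ref{cols}), and set $\eta=F(t_{\ast})/f(t_{\ast})$. Then $\tilde{\vee}_{\min}$ converges in law to $-\eta\cdot\mathcal{G}$.
\end{proposition}

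As the Appendix shows, these are propositions \ref{P1} and \ref{P2} for the negated transpose of $\mathbf{T}$.

\section{\label{S5}Application}

Suppose that a system works as long as at least $k$ of its $c$ chains hold. Its lifetime $\wedge_{(k)}$ is the $k^{\text{th}}$ largest of the rows' minima. The $k^{\text{th}}$ largest point of $\mathcal{P}$ is at most $x$ exactly when fewer than $k$ points exceed $x$. So, for fixed $k$ and under Eqs. (\ref{hyp}) and (\ref{rows}), proposition \ref{P1} gives the familiar law of a $k^{\text{th}}$ extreme:
\begin{equation}
\Pr\left[l\cdot(\wedge_{(k)}-t_{\ast})\leq x\right]\longrightarrow\exp\left(-e^{-\bar{\epsilon}x}\right)\sum_{j=0}^{k-1}\frac{e^{-j\bar{\epsilon}x}}{j!}\ .
\end{equation}

The construction of the Appendix also describes finite matrices. For $k\leq c$, the $k$ largest points of the copied ensemble are exactly the images of the $k$ largest points of $\mathcal{P}$ under the deterministic map of Eq. (\ref{psi}), unless two of the latter points share a lane. The points' heights in the strip are IID uniform and independent of their positions, so this exception has probability at most $k(k-1)/(2c)$. For fixed $k$ and under Eq. (\ref{rows}), the bound is exponentially small in $l$.

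\section{\label{S6}Discussion}

We compare the proof with three earlier routes to the Poisson law, counting the theorems that each one calls upon. Table 1 summarizes the comparison.

(I) \emph{Densities.} The proof in \cite{EMR} finds the pointwise limit of $c$ times the density of $\tilde{\wedge}_{i}$. It carries this limit through the integral in a characteristic functional, passes from the functionals to the processes, and then passes from the processes to their maximal points. The calculation is repeated for the columns. The first step uses $f(t_{\ast}+x/l)\rightarrow f(t_{\ast})$, a continuity property that is not part of Eq. (\ref{hyp}). None of these steps occurs in our proof.

(II) \emph{Convergence criteria.} The textbook route starts from Eq. (\ref{tail}) below, and quotes the Poisson limit theorem for IID triangular arrays (proposition 3.21 of \cite{Res87}). This is short on the page, but the quoted theorem is the entire Poisson part of the problem. To prove it one computes Laplace functionals, or joint counts, or means and void probabilities of unions of intervals. One then applies the corresponding convergence criterion \cite{Res87,LLR}, whose standard proof rests on tightness and on a uniqueness theorem for random measures. Our ensembles converge point by point, so the definition of convergence in law suffices.

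(III) \emph{Order statistics.} The most economical earlier method that we know writes an ordered uniform sample as $(\Gamma_{1},\cdots,\Gamma_{c})/\Gamma_{c+1}$, where the $\Gamma_{k}$ are partial sums of IID exponentials \cite{Bre}. R\'enyi's representation \cite{Ren} is a variant. Like our proof, this method uses convergence of quantiles, needs only Eq. (\ref{hyp}), and gives almost-sure convergence. It needs three further things: the representation itself, proved by a multivariate change of variables or by an induction on the lack of memory; a limit for the normalization, such as $\Gamma_{c+1}/c\rightarrow1$; and the theorem that exponential gaps produce independent Poisson counts. We construct the \emph{unordered} sample instead. Its independence is part of the definition of a Poisson process, and its marginal law is a single void probability. To order it, we need only the fact that a fine grid separates finitely many distinct numbers.

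\begin{center}
\begin{tabular}{||l||l||l||}
\hline\hline
\textbf{Route} & \textbf{What is computed} & \textbf{How the limit is reached} \\ \hline\hline
(I) Densities & density, characteristic functional & continuity theorem for functionals \\ \hline
(II) Criteria & functional, counts, or voids & tightness and uniqueness \\ \hline
(III) Order statistics & joint law of the ordered sample & quantiles, normalization, gap theorem \\ \hline
Lanes & void probability of one half-lane & quantiles, separation by a grid \\ \hline\hline
\end{tabular}

\medskip
\textbf{Table 1}: What each route needs in addition to the elementary limit of Eq. (\ref{tail}).
\end{center}

\section{\label{S7}Conclusion}

For IID entries that satisfy Eq. (\ref{hyp}), and geometrically coupled dimensions, the four limit-laws of \cite{EMR} come from three observations. The derivative of $F$ at $t_{\ast}$ gives the Gumbel law of the Max-Min. Cutting a Poisson process into lanes turns that law into the Poisson law of the rows' minima. Negating and transposing the matrix gives the two laws for the columns.

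\section{\label{SA}Appendix}

\subsection{A general Gumbel-to-Poisson result}

Fix $a>0$, and set $\lambda(x)=a\exp(-ax)$ and $G(x)=\exp[-\exp(-ax)]$. For each $\theta=1,2,\cdots$ let $X_{1},\cdots,X_{n}$ be IID real random variables. Their common law and their number depend on $\theta$, and $n\rightarrow\infty$ as $\theta\rightarrow\infty$. Their maximum has the distribution function $G_{\theta}(x)=\Pr(X_{1}\leq x)^{n}$.

\begin{proposition}
\label{P5}Suppose that $G_{\theta}(x)\rightarrow G(x)$ for every real $x$. Then one probability space carries a Poisson process $P_{1}>P_{2}>\cdots$ with intensity $\lambda$, and copies of the ensembles $\{X_{1},\cdots,X_{n}\}$, such that almost surely, for every $k$, the $k^{\text{th}}$ largest point of the copy tends to $P_{k}$. Also, the ensembles converge in law to this Poisson process.
\end{proposition}

\emph{Proof.} Take a Poisson process on the strip $\mathbb{R}\times[0,1)$ whose intensity at \emph{position} $x$ and \emph{height} $u$ is $\lambda(x)$. Its existence is the only result on point processes that we use (section 2.5 of \cite{Kin}): independently in each unit square, place a Poisson number of IID points, with mean equal to the square's mass and with density proportional to the intensity.

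As the points are drawn independently from densities, almost surely no two share a position or a height. The mass to the right of $y$ is $\exp(-ay)$, which is finite, and the total mass is infinite. So, almost surely, the positions can be listed as $P_{1}>P_{2}>\cdots\rightarrow-\infty$. They form a Poisson process with intensity $\lambda$, since their count in $B$ is the strip's count in $B\times[0,1)$.

\emph{Step 1: an exact copy.} Cut the strip into the $n$ lanes $\mathbb{R}\times[\frac{i-1}{n},\frac{i}{n})$, each of infinite mass. Let $Y_{i}$ be the largest position in lane $i$. The lanes are disjoint, so $Y_{1},\cdots,Y_{n}$ are independent. Also, $Y_{i}\leq y$ means that lane $i$ is empty to the right of $y$, which has probability $\exp[-\exp(-ay)/n]=G(y)^{1/n}$. As $G$ is an increasing bijection from $\mathbb{R}$ onto $(0,1)$, we have $\Pr[G(Y_{i})\leq v]=v^{1/n}$ for $0\leq v\leq1$.

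Define the non-decreasing map
\begin{equation}
\psi_{\theta}(y)=\min\{x:G_{\theta}(x)\geq G(y)\}\ .  \label{psi}
\end{equation}
The minimum exists because $G_{\theta}$ is a distribution function and $0<G(y)<1$. Thus $\psi_{\theta}(y)\leq x$ if and only if $G(y)\leq G_{\theta}(x)$, and hence
\begin{equation}
\Pr[\psi_{\theta}(Y_{i})\leq x]=G_{\theta}(x)^{1/n}=\Pr(X_{i}\leq x)\ .
\end{equation}
So $\{\psi_{\theta}(Y_{1}),\cdots,\psi_{\theta}(Y_{n})\}$ is a copy of $\{X_{1},\cdots,X_{n}\}$.

\emph{Step 2: the limit.} For every $y$ and $\delta>0$, the hypothesis gives $G_{\theta}(y-\delta)<G(y)<G_{\theta}(y+\delta)$ for all large $\theta$, and then $y-\delta<\psi_{\theta}(y)\leq y+\delta$. Thus $\psi_{\theta}(y)\rightarrow y$ for every $y$.

Fix a realization as above, and fix $k$. The $k$ rightmost points have distinct heights. Once $1/n$ is smaller than all the distances between these heights, the $k$ points lie in different lanes, so $P_{1},\cdots,P_{k}$ are the $k$ largest of the $Y_{i}$. As $\psi_{\theta}$ is non-decreasing, the $k^{\text{th}}$ largest point of the copy is then $\psi_{\theta}(P_{k})$, which tends to $P_{k}$. This is the first assertion.

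For the second, let $\phi$ be continuous and vanish on some half-line $(-\infty,b]$, and choose $k$ with $P_{k}<b$. For large $\theta$ we also have $\psi_{\theta}(P_{k})<b$, and so
\begin{equation}
\sum_{i=1}^{n}\phi\left[\psi_{\theta}(Y_{i})\right]=\sum_{j<k}\phi\left[\psi_{\theta}(P_{j})\right]\longrightarrow\sum_{j<k}\phi(P_{j})=\sum_{j=1}^{\infty}\phi(P_{j})\ .
\end{equation}
Hence the copies converge vaguely, almost surely. By bounded convergence they converge in law. $\square$

\subsection{Proof of propositions \protect\ref{P1} and \protect\ref{P2}}

Fix a real $x$, and set $p=\Pr(\tilde{\wedge}_{i}>x)=\bar{F}(t_{\ast}+x/l)^{l}$. The definition of the derivative $f(t_{\ast})$ and the coupling of Eq. (\ref{rows}) give
\begin{equation}
c\cdot p=c\cdot\bar{F}(t_{\ast})^{l}\cdot\left[1-\frac{\bar{\epsilon}x}{l}+o\left(\frac{1}{l}\right)\right]^{l}\longrightarrow\exp(-\bar{\epsilon}x)\ .  \label{tail}
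\end{equation}
The rows are independent and $c\rightarrow\infty$, so
\begin{equation}
\Pr(\tilde{\wedge}_{\max}\leq x)=(1-p)^{c}\longrightarrow\exp[-\exp(-\bar{\epsilon}x)]=\Pr(\bar{\eta}\cdot\mathcal{G}\leq x)\ .  \label{gum}
\end{equation}
This is proposition \ref{P2}. Eq. (\ref{gum}) is also the hypothesis of proposition \ref{P5}, with $\theta$ indexing the pairs $(c,l)$, and with $n=c$, $X_{i}=\tilde{\wedge}_{i}$ and $a=\bar{\epsilon}$. Proposition \ref{P1} follows. $\square$

\subsection{Proof of propositions \protect\ref{P3} and \protect\ref{P4}}

The survival function of $-T$, evaluated at $-t$, is $\Pr(T<t)$. At $t=t_{\ast}$ this function of $t$ has value $F(t_{\ast})$ and derivative $f(t_{\ast})$. When $T$ has a density this is immediate. In general it follows from the continuity of $F$ at $t_{\ast}$ and the bounds $F(t_{\ast}+h-h^{2})\leq\Pr(T<t_{\ast}+h)\leq F(t_{\ast}+h)$ for $h\neq0$.

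So the $l\times c$ matrix $-\mathbf{T}^{\top}$ satisfies Eq. (\ref{hyp}) at the reference time $-t_{\ast}$. For this matrix Eq. (\ref{rows}) becomes Eq. (\ref{cols}), and $\bar{\epsilon}$ and $\bar{\eta}$ become $\epsilon$ and $\eta$. Its scaled rows' minima are the $-\tilde{\vee}_{j}$, and its scaled Max-Min is $-\tilde{\vee}_{\min}$. Applying propositions \ref{P1} and \ref{P2} to it, and reflecting $x\mapsto-x$, gives propositions \ref{P3} and \ref{P4}. $\square$

\end{document}
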